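\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\begin{document}
\title{Vehicle Scheduling Is NP-Hard for Two Vehicles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Vehicle Scheduling Problem (VSP) of Gharibi, Waslander and Boutaba, vehicles follow given routes and must be separated in time at shared nodes. Their NP-hardness proof comes from the job shop and needs an unbounded fleet. We show that two vehicles suffice, although the job shop with two jobs is polynomial. For vehicles that may wait without limit, we locate the boundary exactly. Two vehicles can be scheduled in polynomial time if no separation exceeds twice the shortest link time. For every larger factor the problem is NP-hard, even for identical vehicles on a grid with one separation value. This hardness cannot be made strong unless P${}={}$NP: for two vehicles and one separation value of any size, we give a pseudo-polynomial algorithm. With long separations, either a second separation value or a third vehicle makes the problem strongly NP-hard.
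\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} Vehicle Scheduling Problem (VSP) was introduced by Gharibi, Waslander and Boutaba \cite{GWB} as a model of unmanned aerial traffic. Each vehicle has a fixed route in a network. The scheduler chooses its speed on every link so that vehicles pass each common node sufficiently far apart in time. In \cite{GWB}, VSP is proved NP-hard for seven standard objectives by a reduction from the job shop with unit processing times.

We ask how few vehicles this hardness needs. The reduction of \cite{GWB} gives no bound, because a unit job shop with a fixed number of jobs is solved by dynamic programming. One vehicle is trivial, so the first case is two.

The closest earlier work is on Job Shop Scheduling (JSP) with few jobs. Akers' geometric method \cite{Ake} solves JSP with two jobs in polynomial time, for the makespan \cite{Bru} and for every regular objective \cite{Sot}. Three jobs are NP-hard \cite{SS}, but the makespan problem is pseudo-polynomial for every fixed number of jobs; see the survey \cite{BSW}. Two jobs are NP-hard if the scheduler also chooses among unrelated machines \cite{MX}. VSP has no such choice, since its routes are given.

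These results settle part of our question. Suppose that vehicles may wait, and that there is one separation $s$ which is at most every link time. A visit is then an operation of length $s$, and the rest of the next link is an operation on a private machine. Two vehicles are therefore easy. With a longer separation, a vehicle still blocks nodes several links behind it, as when closely spaced waypoints must stay clear of its wake. This translation to JSP then fails.

In robotics, the counterpart of Akers' method is the coordination diagram of two robots \cite{OL}, in which a collision depends only on their current positions. Hardness along fixed routes has been proved for robots \cite{AGHU}, bidirectional traffic \cite{DKL} and staggered departures \cite{CHPS}. In each case the fleet grows with the input. We know of no earlier hardness result for VSP with a fixed fleet.

\subsection{Our contribution}
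Let $\tau$ be the shortest link time, and let vehicles wait without limit. We prove the following.
\begin{itemize}
\item For every $\varepsilon>0$, VSP is NP-hard for two identical vehicles and one separation value $s\le(2+\varepsilon)\tau$ (Theorem~\ref{weak}).
\item With unit link times and no bound on the separations, VSP is strongly NP-hard for two vehicles and two separation values, and for three vehicles and one value (Theorem~\ref{strong}).
\item The factor $2$ is exact. Two vehicles can be scheduled in polynomial time if all separations, equal or not, are at most $2\tau$ (Theorem~\ref{poly}).
\item Both strongly NP-hard cases are minimal. Two vehicles with one separation value can be scheduled in pseudo-polynomial time (Theorem~\ref{pseudo}).
\end{itemize}
The hardness results use simple paths and simultaneous requests. They also hold when no vehicle may slow down by a factor of more than five.

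\section{Problem Definition}
Informally, we must assign a time to every visit of a vehicle to a node. We call such a visit an \emph{event}. Two events \emph{conflict} if they are visits of different vehicles to the same node.

\begin{definition}[VSP \cite{GWB}]
Each vehicle $j$ has a walk in a directed graph without loops, a request time $\rho_j$ and a hard deadline $d'_j$. Each link of its walk has a minimum time $\tau_{min}$ and a maximum time $\tau_{max}$. Each conflicting pair $e,g$ has a separation $s(e,g)$. A schedule gives every event $e$ a time $t_e$ such that
\begin{itemize}
\item the times of vehicle $j$ lie in $[\rho_j,d'_j]$;
\item the time spent on each link lies in $[\tau_{min},\tau_{max}]$;
\item $|t_e-t_g|\ge s(e,g)$ for every conflicting pair.
\end{itemize}
\end{definition}

All finite data are nonnegative integers. Unless stated otherwise, $\tau_{max}=\infty$, as in the experiments of \cite{GWB}. By \emph{link time} we mean $\tau_{min}$. We write $q$ for the number of events. For events of one vehicle, $e\le f$ refers to their order along the walk, and $T(e,f)$ is the sum of the link times between them.

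An objective is \emph{regular} if it is a nondecreasing, polynomial-time computable function of the completion times. The seven objectives of \cite{GWB} are regular.

An \emph{order} is an interleaving of the vehicles' event sequences. Its \emph{earliest schedule} gives each event in turn the least time allowed by the request time, the previous event of its vehicle, and the constraints $t_g\ge t_e+s(e,g)$ for conflicting $e$ before $g$ in the order. This schedule is integral, depends only on the order within conflicting pairs, and satisfies all constraints except possibly the hard deadlines. If we sort any feasible schedule by time, the earliest schedule of the resulting order is nowhere later. So it suffices to consider earliest schedules.

Our reductions concern \textsc{Common Deadline}: all requests are at time $0$, and we ask whether all vehicles can finish by a given time $D$. Its hardness implies that of minimizing the makespan. With $D$ as the soft deadline, it also gives hardness for maximum lateness, total tardiness and the (weighted) number of tardy vehicles. With $D$ as the hard deadline, it gives hardness for every objective.

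\section{NP-hardness proofs}

\subsection{Two vehicles and one separation value}
When two vehicles pass in opposite directions on a short link, each waits for the node that the other has just left. They thereby exchange their delays, and both delays remain relevant afterwards. We use the choice of the passing link to add a number to one delay or to the other.

\begin{theorem}\label{weak}
For every fixed $\varepsilon>0$, \textsc{Common Deadline} is NP-hard for two vehicles on simple paths in a grid. This holds even if link times depend on neither the vehicle nor the direction, all lie in $[\tau,(1+\varepsilon)\tau]$, and all separations equal one number $s\le(2+\varepsilon)\tau$.
\end{theorem}

\begin{proof}
We may assume that $\varepsilon\le1$ is rational. We reduce from \textsc{Partition} \cite{GJ}: can positive integers $a_1,\dots,a_m$, with sum $S$, be split into two classes of equal sum? Put
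\begin{gather*}
\tau=\lceil(4S+2)/\varepsilon\rceil,\qquad s=2\tau+4S+2\le3\tau,\\
x_{2i-1}=\tau+1+a_i,\qquad x_{2i}=\tau+1 .
\end{gather*}
The grid has $2m$ columns of $6m+2$ links each. The two central links of column $h$ have time $x_h$, and all other links have time $\tau$. Column $h$ thus has length $L_h=6m\tau+2x_h$.

Vehicle $A$ goes up the first column, steps right, goes down the second, and so on. Vehicle $B$ follows the mirror image, starting downwards. At full speed they enter each column simultaneously, from opposite ends, and finish at $\Phi=\sum_hL_h+(2m-1)\tau$. Set
\[
D=\Phi+\sum_h(s-x_h).
\]

\emph{From a schedule to a partition.} Consider a schedule in which both vehicles finish by $D+S$. Neither is ever more than $D+S-\Phi<2ms<L_h$ behind its full-speed time. So in each column, each vehicle is first at the node where it enters. Hence the column has a link $(u,v)$, written in the direction of $A$, such that $A$ is first at $u$ and $B$ is first at $v$.

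Let $y_h\le x_h$ be the time of this link. Let $P_h$ be the distance from the entry of $A$ to $u$, and $Q_h$ the distance from the entry of $B$ to $v$. Then $P_h+Q_h=L_h-y_h$. If $A$ and $B$ enter at times $\alpha$ and $\beta$, separation at $u$ and $v$ gives
\begin{equation}\label{swap}
\begin{aligned}
\text{exit time of }B&\ge\alpha+2P_h+s,\\
\text{exit time of }A&\ge\beta+2Q_h+s.
\end{aligned}
\end{equation}
Together with the horizontal links, these inequalities form two \emph{chains}. Each starts at time $0$, changes vehicle in every column, and bounds one of the completion times from below. The lengths of the two chains add up to
\begin{equation}\label{sum}
2\Phi+2\sum_h(s-y_h)=2D+2\sum_h(x_h-y_h)\ge2D.
\end{equation}

If both vehicles finish by $D$, then both chains have length $D$ and $y_h=x_h$ for all $h$. So every passing link is central, and $\{P_h,Q_h\}=\{3m\tau,3m\tau+x_h\}$. Column $h$ therefore adds the same amount to both chains, and charges a further $2x_h$ to one of them. This splits the numbers $x_h$ into two classes of equal sum. Since $\tau+1>S$, the classes have equal size, and so the $a_i$ are split evenly too.

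\emph{From a partition to a schedule.} Identify the two classes with the two chains. Charge column $2i-1$ to the class of $a_i$, and column $2i$ to the other class. We make \eqref{swap} tight, one column at a time.

Consider column $h$ and write $x=x_h$. By symmetry, let the chain to be charged be on vehicle $A$. Before an odd column the chains differ by at most $2S$. Before an even column, the other chain has in addition just been charged $2x_{h-1}\le s-2S$. In both cases,
\begin{equation}\label{window}
2x-s\le-2S\le\beta-\alpha\le s.
\end{equation}
Let $u,v,w$ be the three central nodes, in the direction of $A$. Use the following times, each increased by $3m\tau$, and full speed elsewhere:
\[
\begin{array}{c|ccc}
&u&v&w\\\hline
A&\alpha&\alpha+x&\beta+s\\
B&\alpha+2x+s&\alpha+x+s&\beta
\end{array}
\]
By \eqref{window}, each vehicle spends between $x$ and $2s-x$ on the link between $v$ and $w$. Separation holds at $u,v,w$, and the gaps grow towards the ends of the column. Both inequalities in \eqref{swap} are tight. After the last column, the two chains are equal and add up to $2D$, so both vehicles finish at $D$.
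\end{proof}

The construction also gives an unconditional bound. Take $a_i=2^i$ and apply the second half of the proof to each of the $2^m$ assignments to classes. We obtain $2^m$ distinct pairs of completion times, each with sum $2D$ and entries at most $D+S$. By \eqref{sum}, all are Pareto optimal. Thus there can be $2^{\Omega(\sqrt q)}$ Pareto optimal pairs when $s\le(2+\varepsilon)\tau$. Theorem~\ref{poly} shows that there are $O(q^2)$ when $s\le2\tau$.

\subsection{Strong NP-hardness}
With a long separation, two vehicles can hand many delays back and forth, on the principle of a delay-line memory. We first build such a memory.

There are two \emph{tapes} $p\in\{0,1\}$, each with \emph{cells} $1,\dots,M$, and there are \emph{rounds} $0,\dots,R+1$. In round $r$, tape $p$ is carried by $A$ if $p+r$ is even, and by $B$ otherwise. Choose any numbers $\lambda_{p,r}\in\{2,3\}$, and put
\begin{gather*}
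s=10M(R+2),\qquad F=(R+2)s,\qquad D=F+2,\\
o_{p,0}=0,\qquad o_{p,r+1}=o_{p,r}+\lambda_{p,r}+s .
\end{gather*}
The \emph{segment} of cell $c$ of tape $p$ in round $r$ is the interval
\[
[\,o_{p,r}+6c,\ o_{p,r}+6c+\lambda_{p,r}\,].
\]
It belongs to the vehicle carrying the tape, and it lies strictly between $rs$ and $(r+1)s$.

Each vehicle has one event for each integer in $[0,F]$, called the \emph{nominal time} $N(e)$ of the event, with the following omissions. We omit the two integers before each of its segments in rounds $1,\dots,R$, and the two before its first segment in round $R+1$. Consecutive events are joined by links of time $1$. The vehicle that carries tape $0$ in round $R+1$ has one extra link at its end.

The last event of a cell's segment in round $r$ and the first event of its segment in round $r+1$ visit the same node, with separation $s$. They belong to different vehicles, and their nominal times differ by $s$. All other nodes are private for now. The second event of a segment is its \emph{port}. The \emph{delay} of an event is $t_e-N(e)$, and the \emph{value} of a cell in a round is the delay of its port.

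\begin{lemma}\label{tape}
In an integral schedule that finishes by $D$, the values of each cell in rounds $1,\dots,R$ are nondecreasing. They lie in $\{0,1\}$ on tape $0$ and in $\{0,1,2\}$ on tape $1$. Conversely, all families of values with these properties are realized by such schedules.
\end{lemma}

\begin{proof}
Each vehicle omits $Z=2MR+2\le s-2$ integers. The request time and the deadline put every delay in $[-Z,Z+2]$. If $e,g$ share a node and $N(g)=N(e)+s$, then $t_e-t_g\le2Z+2-s<s$. Hence $t_g\ge t_e+s$, so the delay does not decrease from $e$ to $g$. Nor does it decrease within a segment. Delays in round $0$ are nonnegative, because no omission precedes them. Delays in round $R+1$ are at most $1$ on tape $0$ and at most $2$ on tape $1$, because no omission follows them.

For the converse, start with delay $0$ and change the delay only at omissions. Use the prescribed value in rounds $1,\dots,R$, and the upper bound of the tape in round $R+1$. A link across an omission has nominal length $3$, so the time spent on it is between $1$ and $5$. Separation holds because the values are nondecreasing.
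\end{proof}

\begin{theorem}\label{strong}
\textsc{Common Deadline} is strongly NP-hard for simple paths with all link times equal to $1$, in each of these cases:
\begin{itemize}
\item[(a)] two vehicles, with every separation equal to $1$ or $s$;
\item[(b)] three vehicles, with every separation equal to $s$.
\end{itemize}
Here $s$ is part of the input.
\end{theorem}

\begin{proof}
We reduce from \textsc{Monotone 3SAT} \cite{GJ}. Each of the $m$ clauses has three literals, possibly repeated, which are all positive or all negative. We may assume that both kinds of clause occur. All numbers below are polynomially bounded, and we need only consider integral schedules.

Each variable gets a cell on tape $0$. We test the positive clauses in rounds up to some $r^*$, and the negative clauses in later rounds. Given a schedule, call a variable true if its value in round $r^*$ is $1$. By Lemma~\ref{tape}, a false variable has value $0$ in all positive tests, and a true variable has value $1$ in all negative tests.

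\emph{(a)} Each clause gets a cell on tape $1$. Suppose that in round $r$ we merge the ports of variable cell $c$ and clause cell $c'$ into one node, with separation $1$. For their values $x$ and $y$, this adds exactly the constraint
\[
x-y\ne o_{1,r}-o_{0,r}+6(c'-c).
\]
By choosing the $\lambda_{p,r}$, we can change $o_{1,r}-o_{0,r}$ by $-1$, $0$ or $1$ per round, independently of $s$. So within $O(M)$ rounds we can give the right side any value in $\{-2,\dots,1\}$.

Go through the clauses, and test the literals $i=0,1,2$ of each in this order. For literal $i$, impose
\[
x-y\ne\varphi-i,
\]
where $\varphi=0$ for a positive clause and $\varphi=1$ for a negative one. This takes $R=O(mM)$ rounds.

If the assignment read from a schedule falsifies a clause, then $x=\varphi$ in its three tests. These say in turn that $y\ne0$, $y\ne1$ and $y\ne2$. This is impossible for a nondecreasing sequence in $\{0,1,2\}$.

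Conversely, keep each variable cell at its value in a satisfying assignment. In a clause whose first true literal is $k$, use $y=i+1$ in each test $i<k$, and $y=k$ in test $k$. In a test $i>k$, use one of $i-1$ and $i$ that is not forbidden. These values pass the tests, are nondecreasing, and are at most $2$. Lemma~\ref{tape} gives a schedule.

\emph{(b)} Take all $\lambda_{p,r}=2$, and add one \emph{reference cell} to tape $0$. Let $K=6m$ and $R=4mK$, and number the positive clauses first. For clause $h$ and $j=1,\dots,K$, we select a port $e_{h,j}$ of tape $0$ in round $4((h-1)K+j)$.

Assign the indices $j=6h-5,\,6h-3,\,6h-1$ to the three literals of the clause. For a positive literal, $e_{h,j}$ belongs to the reference cell and $e_{h,j+1}$ to the variable. For a negative literal the roles are reversed. All other selected ports belong to the reference cell. Put $\delta_{h,j}=1$ at the three literal indices and $\delta_{h,j}=2$ otherwise. Define
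\[
\theta_{h,1}=0,\qquad\theta_{h,j+1}=\theta_{h,j}+2s-\delta_{h,j}.
\]
The number $\Lambda=\theta_{h,K}$ does not depend on $h$.

The third vehicle has a path of $D-\Lambda$ links. It visits the node of $e_{h,j}$ after $N(e_{h,j})-\theta_{h,j}$ links, and its other nodes are private. These positions are increasing, because successive selected ports are more than $2s$ apart in nominal time. Its \emph{lag} is its time minus the number of links traversed. The lag can be any nondecreasing sequence in $[0,\Lambda]$.

Fix $h$ and drop it from the notation. If $z_j$ is the lag at the node of $e_j$, and $x_j\in\{0,1\}$ is the delay of $e_j$, then separation reads
\begin{equation}\label{lag}
|z_j-\theta_j-x_j|\ge s.
\end{equation}
Since $0\le z_j\le\Lambda$, the expression inside the absolute value must be positive for $j=1$ and negative for $j=K$. So for some $j$,
\[
\theta_j+x_j+s\le z_j\le z_{j+1}\le\theta_{j+1}+x_{j+1}-s.
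\]
Hence $x_{j+1}-x_j\ge\delta_j$. Thus $j$ is a literal index, $x_j=0$ and $x_{j+1}=1$. That literal is true.

Conversely, keep the variable cells at a satisfying assignment. Give the reference cell value $0$ up to round $r^*$ and value $1$ afterwards. For each clause, take the index $j$ of a true literal, and use lag $\theta_j+s$ at all $K$ ports of the clause. Then \eqref{lag} is tight at $j$ and $j+1$. It holds at the other indices because $\theta$ grows by at least $2s-2$ per step. The chosen lags lie in $[0,\Lambda]$. They increase with $h$, because the chosen index increases and $0\le\theta_{h,j}-(j-1)(2s-2)\le3$.
\end{proof}

Both theorems remain true with $\tau_{max}=5\tau_{min}$ on every link. Only the constructed schedules need checking. In Theorem~\ref{weak} we have $2s-x\le5x$, and in Lemma~\ref{tape} no link takes more than $5$. The third vehicle can start late and spread each increase of its lag over the more than $\Lambda$ links between consecutive clauses.

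\section{Scheduling algorithms}
In this section there are two vehicles, $A$ and $B$, with arbitrary walks, request times and hard deadlines, and $\tau_{max}=\infty$. We compute a list of earliest schedules that includes every Pareto optimal pair of completion times. To minimize a regular objective, we discard those that miss a hard deadline and take the best of the rest.

\subsection{Advancing and yielding}
We build an order from left to right, and call the events in the current prefix \emph{placed}. Append to each walk an end marker, reached by a link of time $0$. It has no conflicts, is never placed, and does not count in the definition of $\tau$.

The \emph{state} is a vector $\ell$ indexed by the unplaced events. The entry $\ell(f)$ is the time that $f$ would get if the rest of its walk were placed next. It is the maximum of two kinds of term. The first is the full-speed arrival time at $f$ from the last placed event of its vehicle, or from its request. The others are
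\begin{equation}\label{pending}
t_{e'}+s(e',g')+T(g',f),
\end{equation}
where $e'$ is placed and conflicts with an unplaced $g'\le f$.

Placing the next event $e$ of a vehicle sets $t_e=\ell(e)$. It leaves the remaining entries of that vehicle unchanged, and adds terms \eqref{pending} for the other. So the result of any continuation depends only on the state, and does so monotonically. At the end, the two markers hold the completion times.

Let $e$ be the next event of one vehicle. Let $g$ be the first unplaced event that conflicts with $e$, if there is one. We allow two \emph{steps}:
\begin{itemize}
\item \emph{Advance:} place $e$.
\item \emph{Yield}, if $g$ exists: place the events of the other vehicle up to and including $g$.
\end{itemize}
No earliest schedule is lost. Indeed, a continuation with $g$ before $e$ begins with the yield. In any other continuation, $e$ can be moved to the front without reversing a conflicting pair.

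\subsection{Separations of at most two link times}

\begin{theorem}\label{poly}
For two vehicles with $\tau_{max}=\infty$ and all separations at most $2\tau$, VSP is solvable in polynomial time for every regular objective. With $\kappa$ conflicting pairs, there are at most $2\kappa+1$ Pareto optimal pairs of completion times.
\end{theorem}

\begin{proof}
Of the two next events, always let $e$ be one with the smaller entry, in the spirit of the PROXIMITY rule of \cite{GWB}. If one vehicle has finished, use the other. We claim that the state after a yield of $e$ to $g$ is
\begin{equation}\label{reset}
\ell(f)=\begin{cases}
t_g+T(g,f),&f>g,\\
t_g+s(e,g)+T(e,f),&f\ge e.
\end{cases}
\end{equation}
The right side is one of the terms defining $\ell(f)$, so we must show that it dominates the others.

Let $\alpha$ be the entry of $e$ before the yield. By the choice of $e$, we have $\alpha\le t_g$. Every $e'<e$ has $t_{e'}\le\alpha-\tau$. If $e'$ conflicts with $g'>g$, then
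\[
t_{e'}+s(e',g')\le t_g+\tau\le t_g+T(g,g').
\]
This proves the first line.

The only newly placed event that conflicts with $e$ is $g$. So the new entry of $e$ is $\max\{\alpha,t_g+s(e,g)\}=t_g+s(e,g)$. Now let $g'\le g$ conflict with $e'>e$. If $g'<g$, then
\[
t_{g'}+s(e',g')\le t_g+\tau\le t_g+T(e,e').
\]
If $g'=g$, then $e$ and $e'$ visit the same node. They are at least two links apart, and again $t_g+s(e',g)\le t_g+T(e,e')$. This proves the second line.

By \eqref{reset}, all yields with the same \emph{label} $(e,g)$ produce the same state up to an additive constant. Only the one with the least $t_g$ needs to be kept.

A \emph{run} from a state advances until all events are placed, and records each possible yield along the way. Every earliest schedule that continues the state is the result of the run or continues one of the recorded yields. We perform one run from the initial state. We then process the labels by increasing number of placed events, and perform one run from the least recorded state of each. A run records only states with more placed events than its start, so that least state is known in time. There are at most $2\kappa$ labels, and each run has at most $q$ steps.
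\end{proof}

\subsection{One separation value of any size}
Now let all separations equal $s$. Lemma~\ref{tape} shows that many delays can be in transit at once, so the state may hold many different numbers. We show that few states are nevertheless reachable. The reason is that no decision lets three independent delays survive in both of its branches.

\begin{theorem}\label{pseudo}
For two vehicles with $\tau_{max}=\infty$ and all separations equal, VSP is solvable in pseudo-polynomial time for every regular objective. Without hard deadlines, the makespan has a fully polynomial approximation scheme.
\end{theorem}

The algorithm always lets $e$ be the next event of $A$, until $A$ has finished, and then advances $B$. It generates all reachable states and removes duplicates. To bound their number we need two lemmas.

First we simplify the update. Suppose that we place an event $e$ of either vehicle, and that $g$ is the first unplaced event in conflict with it. The new entries are
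\begin{equation}\label{update}
\ell'(f)=\max\{\ell(g),\ell(e)+s\}+T(g,f)\quad(f\ge g),
\end{equation}
and the other remaining entries are unchanged. This holds because each term \eqref{pending} with $e'\le e$ and $g'\ge g$ is at most $t_e+s+T(g,f)$. If there is no such $g$, we just delete the entry of $e$.

From now on, we apply this rule to arbitrary vectors with entries in $\mathbb R\cup\{-\infty\}$. It commutes with taking entrywise maxima. A yield of $e$ to $g$ leaves the entries after $g$ unchanged and gives
\begin{equation}\label{yield}
\ell'(f)=\max\{\ell(e),\ell(g)+s\}+T(e,f)\quad(f\ge e).
\end{equation}
Indeed, the events it places before $g$ do not conflict with $e$, and placing $g$ overwrites whatever they changed.

A \emph{token} $(h,t)$ is the vector with entry $t+T(h,f)$ at each $f\ge h$, and $-\infty$ elsewhere. The initial state is the maximum of two tokens.

\begin{lemma}\label{grow}
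One step maps a maximum of at most two tokens to a maximum of at most three tokens.
\end{lemma}

\begin{proof}
Let $h$ be the last event placed by the step. By \eqref{update} and \eqref{yield}, a token whose first event remains unplaced is either unchanged or erased. Suppose that there are other tokens, and let $t$ be their maximum at $h$. Their joint image consists of one token at the successor of $h$ and, if $h$ has an unplaced conflict, one token of time $t+s$ at the first such event. So the count grows by at most one.
\end{proof}

Call three vectors \emph{essential} if omitting any one of them changes their entrywise maximum. A triple that is not essential stays so under all further steps.

\begin{lemma}\label{three}
Fix the placed events, three tokens and an integer $k$. There is at most one sequence of $k$ steps of the algorithm after which the images of the tokens are essential.
\end{lemma}

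\begin{proof}
Arrange the unplaced events on a circle: those of $A$ in order, followed by those of $B$ in order. Let $u_1,u_2,u_3$ be the current images of the tokens. We claim that the circle can be partitioned into three arcs $X_1,X_2,X_3$, possibly empty, such that $u_c=\max\{u_1,u_2,u_3\}$ on $X_c$. Call $c$ the colour of $X_c$.

This holds initially. Two tokens on one vehicle have a constant difference wherever both are finite, so a token that has been overtaken never leads again. Events at which all three entries are $-\infty$ join the preceding arc.

Now place an event $e$, with $g$ as in \eqref{update}. The events $f\ge g$ form an arc $Y$ that starts at $g$ and ends just before $e$. By \eqref{update}, a single colour attains the new maximum throughout $Y$, and it can be taken to be the old colour of $g$ or of $e$. Give $Y$ this colour. Its class is the union of two overlapping or adjacent arcs, so it is an arc. Every other class misses $g$ or $e$, and hence remains an arc when $Y$ is removed. Deleting $e$ preserves arcs too. This proves the claim.

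Consider a point where both steps are possible. The events $e$ and $g$ divide the circle into two closed arcs. By \eqref{update}, the result of advancing depends only on the entries from $e$ to $g$. By \eqref{yield}, the result of yielding depends only on those from $g$ to $e$. Some $X_c$ contains neither $e$ nor $g$, so it is disjoint from one of the two closed arcs. On that arc, the other two vectors attain the maximum. After the corresponding step, $u_c$ can be omitted. So at most one step from any point leaves an essential triple.
\end{proof}

\subsection{Complexity}

\begin{proof}[Proof of Theorem~\ref{pseudo}]
Let $H$ be the sum of the request times, all link times of both walks, and $qs+1$. Every entry of a reachable state is an integer in $[0,H]$.

Fix a reachable state $\ell^*$ and a sequence of steps leading to it. We follow this sequence and maintain a set of tokens whose maximum is mapped to $\ell^*$ by the remaining steps. Start with the two initial tokens. After each step, apply Lemma~\ref{grow}, and then discard tokens one at a time for as long as the final image stays $\ell^*$. Stop if three tokens remain. By monotonicity, every token is entrywise at most the true state, so its time is an integer in $[0,H]$.

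If we never stop, $\ell^*$ is the maximum of at most two tokens. If we stop, the images of the three tokens under the remaining steps are essential. By Lemma~\ref{three}, $\ell^*$ is then determined by the placed events at the stop, the three tokens, and the number of remaining steps. There are $O(q^2)$ possible sets of placed events and $O(qH)$ tokens. Hence there are $O(q^6H^3)$ reachable states, and the algorithm is pseudo-polynomial.

For the approximation scheme, let $0<\varepsilon\le1$. We may assume that some pair conflicts. Let $L$ be the maximum of $s$ and the two full-speed completion times. It is a lower bound on the makespan, and the case $L=0$ is trivial. Round $s$, the request times and the link times up to multiples of $\varepsilon L/q$. In these units $H=O(q^2/\varepsilon)$, so we can solve the rounded instance exactly. Its schedules are feasible for the original instance. In the earliest schedule of a fixed order, each time is a maximum of sums of at most $q$ input numbers. Rounding therefore increases the optimum by at most $\varepsilon L$.
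\end{proof}

\section{Discussion and future work}
Both algorithms rely on unlimited waiting. With a positive minimum speed, a later conflict can delay events that are already placed. Our hardness results cover $\tau_{max}=5\tau_{min}$, but we do not know whether the threshold is still $2$ in that case, or whether a pseudo-polynomial algorithm exists.

The authors of \cite{GWB} suggest adapting the shifting bottleneck method by identifying bottleneck vehicles. Theorem~\ref{weak} limits this approach: exactly rescheduling even one pair is NP-hard once separations exceed two link times. Their experiments use $s=\tau/10$, where an isolated pair is easy. We have not classified fixed fleets of three or more vehicles with such short separations.

The routes in our reductions are simple, but they are not shortest paths. The complexity of small fleets on shortest paths is a natural next question, as is the approximability of the two cases in Theorem~\ref{strong}.

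\section{Conclusion}
The NP-hardness of VSP holds already for two vehicles. With unlimited waiting, it begins exactly where separations may exceed twice the shortest link time. In that setting it is weak for two vehicles and one separation value, and it becomes strong, for long separations, when either count is raised by one.

\end{document}
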